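# A Cube-Root Law for Progressive Mean Estimation under Privacy and Communication Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Exactly optimal schemes for mean estimation under local privacy and communication constraints are designed for one budget at a time. We ask how close a single stream of messages can come to them if it may be cut at any point. Let $T$ be the final budget in nats and $d$ the dimension. A scheme built for one budget wastes $O(\log T)$ nats. We prove that every stream wastes $\Omega(T^{1/3})$ nats at some cut. For $T=o(d)$, the least possible waste is $(1+o(1))(4/9)^{1/3}a\,T^{1/3}$, where $-a=-2.338\ldots$ is the largest zero of the Airy function. The lower bound needs only one of the two constraints, and a random tree codebook attains it under both. We also characterize how the waste can be distributed over the budgets. For $T=\Theta(d)$, our bounds match up to a constant factor.

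## 1 Introduction

In distributed mean estimation, a server estimates the average of its users' unit vectors from messages that must be short, private, or both. Under $\varepsilon$-local differential privacy (LDP), `PrivUnit` [3] has the least error among unbiased protocols [1]. The optimal order of error survives compression to $O(\varepsilon)$ bits [5], and the leading constant can also be preserved under compression [2, 10, 23].

Isik, Chen, Özgür, Weissman and No [13] asked for the exact optimum under both constraints. Viewing the task as lossy compression, they showed that rotationally symmetric random codebooks suffice, and they found the best encoder for a randomly rotated simplex (`RRSC`).

Their codebook and encoder are chosen after the budget is fixed. A budget is often not known at encoding time: a link may drop, or a user may later agree to reveal more. The compression viewpoint suggests that this should cost nothing, since a spherical source is successively refinable to first order. We determine how far exact optimality extends to all budgets at once.

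### 1.1 Contributions

We study streams whose prefix of length $b$ uses $b$ bits, or is $(b\ln 2)$-LDP, for every $b\le B$. Each prefix's error is converted into an *effective budget*. Its shortfall from the nominal budget $b\ln2$ is the *lag*. Put $T=B\ln2$. The exact optimum for a single budget has lag $O(\log T)$.

First, we prove that every stream has lag $\Omega(T^{1/3})$ at some prefix. This holds for arbitrary encoders, shared randomness and unbiased aggregators, and under either constraint alone.

Next, we give a scheme, Random Tree Coding (`RTC`), that obeys both constraints and has lag $O(T^{1/3})$ at every prefix.

Finally, for $T=o(d)$ the two results match, constants included. This range contains the range $2^B<d$ in which `RRSC` is defined. Up to lower-order terms, the best lags at the budgets $sT$, $0\le s\le1$, are

$$
T^{1/3}\Big(u(s)+\frac{4a^3}{27}\int_0^s\frac{dx}{u(x)^2}\Big),\qquad u>0 .
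$$

The optimal worst-case lag is therefore about $1.784\,T^{1/3}$ nats.

### 1.2 Related Work

The schemes in [1, 2, 3, 5, 10, 13, 23] each serve one budget. Some other private mechanisms can be released gradually without loss, notably the Laplace mechanism [16]. Girgis et al. [12] study several simultaneous privacy levels for distribution estimation.

In source coding, the Gaussian source is successively refinable [7], and two-stage refinement is lossless even to second order [19]. The closest scheme to ours in purpose is the rateless code of No and Weissman [20], whose prefixes all attain the distortion-rate function to first order. We know of no earlier lower bound on the lag, in either setting, beyond the logarithmic single-budget term.

Tree codes for compression are classical [15]. The exponent $1/3$ is known for branching random walks, where it governs how closely one path can follow the front at all times [8, 9]. In our normalization the constant there is $(3\pi^2)^{1/3}\approx3.09$. Airy zeros occur in time-inhomogeneous versions of these models [18]. Our construction borrows this picture, together with the Ferrari–Spohn diffusion [11] and the likelihood encoder [24]. Those results concern a prescribed random tree. The main new step here is a converse over all schemes, in which the Brownian structure has to be derived.

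## 2 Problem Setting and Preliminaries

**Progressive schemes.** User $i\in[n]$ holds $v_i\in\mathbb S^{d-1}$. The users and the server share a random element $U$ that is independent of the inputs. From its input, $U$ and its own private coins, each user produces a stream of $B$ messages. Let $Q_b(\cdot\mid v,u)$ be the law of a user's first $b$ messages, and let $\varepsilon_b=b\ln2$. Consider two conditions:

- **(P)** $Q_b(\cdot\mid v,u)\le e^{\varepsilon_b}Q_b(\cdot\mid v',u)$ for all $v,v'$.
- **(C)** The laws $Q_b(\cdot\mid v,u)$, $v\in\mathbb S^{d-1}$, are supported on a common set of size at most $2^b$.

A scheme is *progressive* if (P) or (C) holds for every user, every $b\le B$ and almost every $u$. It is *strictly progressive* if both hold.

**Effective budget and lag.** Let $\mathrm{Err}_b$ be $n$ times the least worst-case mean squared error of an unbiased estimator of $\frac1n\sum_i v_i$ from $U$ and the prefixes of length $b$. It is infinite if no such estimator exists. Define the effective budget $I_b\ge0$ by

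$$
\mathrm{Err}_b=\frac1{e^{2I_b/d}-1}.
$$

Thus $\mathrm{Err}_b\approx d/(2I_b)$ when $I_b\ll d$. The lag at $b$ is $\varepsilon_b-I_b$.

**Notation.** Put

$$
T=\varepsilon_B,\qquad L=T^{1/3},\qquad D_t=e^{-2t/d},\qquad c=\frac{4a^3}{27}.
$$

Limits are taken along any sequence with $B\to\infty$ and $T/d\to\beta\in[0,\infty)$. The number of users is arbitrary. We write $\theta=e^{-2\beta}$. Constants $C$ do not depend on $B$, $d$ or $n$. A quantity is *negligible* if it is $O(T^{-p})$ for every $p$.

The *excess* of a reconstruction $\mu$ of $v$ at budget $t$ is

$$
W_t(v,\mu)=\frac d2\Big(\frac{\|v-\mu\|^2}{D_t}-1\Big).
$$

Since $\|v-\mu\|^2=1-2\langle\mu,v\rangle+\|\mu\|^2$, we regard it as an affine function of $v$. For a single user with uniform input $V$ and $t=\varepsilon_b$, the *transcript* consists of $U$ and the first $b$ messages. We let $\mu_t$ be the posterior mean of $V$ given the transcript, and write $W_t=W_t(V,\mu_t)$.

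## 3 Main Results

### 3.1 The Single-Budget Benchmark

We first reduce to one user and remove the unbiasedness requirement. Part (a) is a version of the canonical-protocol reductions in [1, 13].

**Lemma 3.1.**

(a) *For every progressive scheme there is a single-user progressive scheme with $\mathbb E\|V-\mu_{\varepsilon_b}\|^2\le e^{-2I_b/d}$ for all $b$.*

(b) *Suppose a single-user scheme produces from $b$ messages a reconstruction $\mu$ whose law is equivariant under orthogonal transformations of the input. If $\mathbb E\,W_t(v,\mu)\le x$, then independent copies of the scheme have $I_b\ge t-x$.*

The proof is in Appendix A. Privacy and communication enter our converse only through the next lemma, proved in Appendix B.

**Lemma 3.2.** *Consider a single-user progressive scheme. Let $t=\varepsilon_b$, let $q\ge1$ satisfy $q^2=o(d)$, and put $d'=d-q-2$. Suppose each transcript determines a $q$-dimensional subspace $H\ni\mu_t$ and a function $\Psi\ge0$ on $H$ whose mean under $N(\mu_t,(D_t/d')\mathrm{Id}_H)$ is at most $1$. Then, with $P_H$ the projection onto $H$,*

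$$
\mathbb E\big[\Psi(P_HV)\,e^{-(d'/d)W_t}\big]\le C .
$$

*In particular, $\Pr[W_t\le-x]\le Ce^{-x/2}$ for $x\ge0$.*

These lemmas locate the exact optimum on our scale.

**Lemma 3.3.** *Let $I_b^*$ be the best effective budget of a scheme designed for the single value $b\le B$, under (P), under (C), or under both. In each case,*

$$
\varepsilon_b-O(\log T)\le I_b^*\le\varepsilon_b+O(1).
$$

The proof is in Appendix C. Up to $O(\log T)$, the lag thus measures the loss against `PrivUnit`, and also against the exact optimum sought in [13].

### 3.2 The Lower Bound

**Definition 3.4.** Let $w:[0,1]\to[0,\infty)$ be continuous. A sequence of schemes *achieves* $w$ if $\varepsilon_b-I_b\le(w(b/B)+o(1))L$ uniformly in $b\le B$. For $c'>0$, we call $w$ *$c'$-feasible* if for every $\delta>0$ there is a step function $u:[0,1]\to(0,\infty)$ with

$$
u(s)+c'\int_0^su(x)^{-2}\,dx\le w(s)+\delta\qquad\text{for all }s\in[0,1].
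$$

The intuition is as follows. A small lag confines the path $t\mapsto W_t$ to a narrow band. Holding a Brownian path at mean height $h$ above a barrier costs $c/h^2$ nats per unit time. This cost is paid from the budget, which raises the barrier at later times. Balancing $h$ against $T/h^2$ gives the cube root.

Two lemmas make this rigorous. The first shows that a small lag forces nearly orthogonal updates of the posterior mean.

**Lemma 3.5.** *Let $0=t_0<t_1<\dots<t_q$ be budgets with $\mathbb E|W_{t_i}|\le M$ for all $i$. Put $z_i=\sqrt d\,(\mu_{t_i}-\mu_{t_{i-1}})$ and $\sigma_i^2=d(D_{t_{i-1}}-D_{t_i})$. For each $i\ge1$ and $x>0$,*

$$
\Pr\Big[\big|\|z_i\|^2-\sigma_i^2\big|>x\ \text{ or }\ \sum_{j>i}\langle z_i,z_j\rangle^2>x^2\Big]\le\frac{16M}{x}.
$$

The second shows that no drift makes confinement cheaper than it is for a Brownian bridge. This matters because a scheme can adapt its pace to the transcript.

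For $x\in\mathbb R^N$ let $\Phi(x)=\frac1N\sum_ix_i-\min_ix_i$. For a standard Brownian bridge $\mathsf b$, let

$$
\Xi_N=\Phi\big((\mathsf b(i/N))_{0\le i<N}\big),\qquad \Xi=\int_0^1\mathsf b-\min\mathsf b .
$$

Note that $\Xi_N\to\Xi$ almost surely.

**Lemma 3.6.**

(a) *Let $G=(G_0,\dots,G_{N-1})$ be a random walk with independent $N(0,\sigma^2)$ steps. For every $f\in\mathbb R^N$, the variable $\Phi(G+f)$ stochastically dominates $\sigma\sqrt N\,\Xi_N$.*

(b) *For every $\delta\in(0,1)$, $\ \mathbb E\exp\big((1-\delta)c/(2\Xi^2)\big)<\infty$.*

These are proved in Appendices D and E. Appendix F combines them with Lemma 3.2 to give the converse.

**Theorem 3.7.** *If a sequence of progressive schemes achieves $w$, then $w$ is $\theta c$-feasible.*

### 3.3 Random Tree Coding

Let $Z$ be a standard Brownian motion in $\mathbb R^d$, and consider the moving codeword

$$
\nu_t=\int_0^t\frac{\sqrt{2D_s}}{d}\,dZ_s. \tag{1}
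$$

For an input $v$, put $R_t=\|v-\nu_t\|/\sqrt{D_t}$ and define the *score*

$$
X_t=d\,(R_t-1)-\int_0^t\Big(\frac{(R_s-1)^2}{R_s}-\frac1{d\,R_s}\Big)ds. \tag{2}
$$

Almost surely $\nu$ never hits $v$. By Itô's formula, $R$ has diffusion coefficient $\sqrt2/d$ and drift $(d-1)/(d^2R)+R/d$. Hence $X$ is exactly a Brownian motion with variance $2$ and drift $2$ per unit time. Call its law on $[0,T]$ $P_0$.

The score will approximate the excess, so the encoder should select a codeword whose score stays low. The next lemma, proved in Appendix G, supplies the law it aims for.

**Lemma 3.8.** *Let $w$ be $c$-feasible and let $\delta>0$. For large $T$ there are a path law $P\ll P_0$, with density process $\Lambda_t$, and an event $\mathcal G$ with $P(\mathcal G^c)$ negligible, such that:*

1. *on $\mathcal G$, $\ -\delta L\le X_t\le T^{3/5}$ for all $t\le T$;*
2. *on $\mathcal G$, $\ \Lambda_{\varepsilon_j}\le2^je^{4\delta L}$ for all $j\le B$;*
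3. *$\mathbb E_P[X_t\mathbf 1_{\mathcal G}]\le(w(t/T)+4\delta)L$ for all $t\le T$.*

> **Algorithm 1: Random Tree Coding (`RTC`).**
>
> **Inputs:** $v$, $\delta$, and $\Lambda,\mathcal G$ from Lemma 3.8. Set $b_0=\lceil6\delta L/\ln2\rceil$ and $b_1=\lceil\log_2B\rceil$.
>
> **Codebook:** Take $2^{b_0}$ binary trees of depth $B$. Using shared randomness, put an independent Brownian motion in $\mathbb R^d$ of duration $\ln2$ on each edge. For each leaf $y$, concatenate these from its root and define $\nu^y$ and $X^y$ by (1) and (2).
>
> **Encoding:** Let $\omega_y=2^{-b_0-B}(\Lambda_T\mathbf 1_{\mathcal G})(X^y)$ and $\Omega=\sum_y\omega_y$. Select $y$ with probability $(1-1/B)\,\omega_y/\max(\Omega,1)$. With the remaining probability, fall back to a uniformly random leaf.
>
> **Output:** $b_1$ zeros, then the index of the root, then the branch bits of $y$, cut off after $B$ bits in total.
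>
> **Decoding:** Take the codeword at the deepest node received and rescale it to be unbiased.

**Theorem 3.9.** *Every $c$-feasible $w$ is achieved by a sequence of strictly progressive schemes, namely `RTC` with $\delta\to0$ slowly.*

The key point is that property 2 keeps the density below the number of available nodes at every depth. The proof is in Appendix H.

### 3.4 The Exact Constants

For $\beta=0$, Theorems 3.7 and 3.9 say that $w$ is achievable if and only if it is $c$-feasible. Appendix I solves this condition for two natural profiles.

**Corollary 3.10.** *Let $\kappa=(4/9)^{1/3}a\approx1.784$. The following hold both for progressive and for strictly progressive schemes.*

(a) *The optimal worst-case lag satisfies*

$$
\big(e^{-2\beta/3}\kappa-o(1)\big)T^{1/3}\ \le\ \inf_{\text{schemes}}\ \max_{b\le B}\,(\varepsilon_b-I_b)\ \le\ (\kappa+o(1))\,T^{1/3}.
$$

(b) *If $\beta=0$, the lag can be kept below $\kappa'\varepsilon_b^{1/3}+o(T^{1/3})$ for all $b$ if and only if $\kappa'\ge3^{1/3}a\approx3.372$.*

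Since $(e^x-1)/x$ is increasing, the ratio of $\mathrm{Err}_b$ to the single-budget optimum is at least $I_b^*/I_b$. By Lemma 3.3 and part (a), every stream exceeds the exactly optimal error by a factor $1+\Omega(T^{-2/3})$ at some budget.

## 4 Discussion & Conclusion

Exact optimality cannot hold at all budgets at once, and the loss has order $T^{1/3}$. When $T=o(d)$, privacy alone, communication alone, and the two together give the same leading constant.

**Embedded quantization.** Both proofs work with the distortion $\mathbb E\|V-\mu\|^2$, so they also apply without privacy or unbiasedness. For the uniform source on $\mathbb S^{d-1}$, at rates up to any fixed number of bits per coordinate, the best embedded quantizer has worst-prefix redundancy $\Theta(d^{1/3})$ bits. A quantizer designed for one rate has redundancy $O(\log d)$.

**Future work.** For $\beta>0$, the constants in Corollary 3.10(a) differ by the factor $e^{-2\beta/3}$. The exact constant in that range remains open.

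**Limitations.** The results are asymptotic in the budget and give no numerical guarantee for single-digit $\varepsilon$. The `RTC` encoder takes time exponential in $B$, as does the `RRSC` encoder.

## A Proof of Lemma 3.1

(a) Draw independent uniform inputs $V_i$ and let $S=\sum_iV_i$. Let $\mu^{(i)}$ be the posterior mean of $V_i$ given $U$ and user $i$'s first $b$ messages. Put $\rho=\frac1n\sum_i\mathbb E\|\mu^{(i)}\|^2$.

Given $U$, the users are independent and each $\mu^{(i)}$ is centered. So the posterior mean of $S$ is $\sum_i\mu^{(i)}$, with second moment $n\rho$. For an unbiased estimator $\hat S$ of finite variance, Cauchy–Schwarz gives

$$
n=\mathbb E\langle\hat S,S\rangle\le\big(n\rho\,\mathbb E\|\hat S\|^2\big)^{1/2}.
$$

Hence $\mathbb E\|\hat S-S\|^2=\mathbb E\|\hat S\|^2-n\ge n(1/\rho-1)$. Thus $\mathrm{Err}_b\ge1/\rho-1$, which is equivalent to $1-\rho\le e^{-2I_b/d}$.

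Now append a uniform index $i\in[n]$ to $U$ and run the $i$-th encoder. This single-user scheme has $\mathbb E\|V-\mu_{\varepsilon_b}\|^2=1-\rho$ for every $b$.

(b) Equivariance gives $\mathbb E\mu=\alpha v$, where $\alpha$ and $m=\mathbb E\|\mu\|^2$ do not depend on $v$. Let

$$
\Delta=\mathbb E\|v-\mu\|^2=1-2\alpha+m\le D_t(1+2x/d)\le e^{-2(t-x)/d}.
$$

If $\Delta\ge1$, then $t-x\le0$ and there is nothing to prove. Otherwise $\alpha>0$, and $\mu/\alpha$ is unbiased with error $E=m/\alpha^2-1$. Averaging independent copies gives

$$
e^{-2I_b/d}\le \frac E{1+E}=1-\frac{\alpha^2}m\le\Delta .\qquad∎
$$

## B Proof of Lemma 3.2

Let $\sigma$ be the uniform measure on the sphere. Under (P), bound $Q_b(\cdot\mid v,u)$ by $e^tQ_b(\cdot\mid v_0,u)$ for a fixed $v_0$. Under (C), bound it by the counting measure on at most $e^t$ points. In both cases, every $f\ge0$ satisfies

$$
\mathbb Ef(V,\text{transcript})\le e^t\sup_{\text{transcript}}\int f(v,\text{transcript})\,d\sigma(v). \tag{3}
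$$

Fix a transcript. Under $\sigma$, the projection $y=P_Hv$ has density

$$
p(y)=\frac{\Gamma(d/2)}{\pi^{q/2}\,\Gamma((d-q)/2)}(1-\|y\|^2)_+^{d'/2}\le\Big(\frac d{2\pi}\Big)^{q/2}(1-\|y\|^2)_+^{d'/2}.
$$

Because $\mu_t\in H$, the excess is a function of $y$, and

$$
1-\|y\|^2=D_t\Big(1+\frac{2W_t}d\Big)-\|y-\mu_t\|^2\le D_t\exp\Big(\frac{2W_t}d-\frac{\|y-\mu_t\|^2}{D_t}\Big).
$$

Let $g$ be the density of $N(\mu_t,(D_t/d')\mathrm{Id}_H)$. Then

$$
p(y)\le(d/d')^{q/2}D_t^{(d-2)/2}e^{(d'/d)W_t}g(y)\le Ce^{-t}e^{(d'/d)W_t}g(y),
$$

since $q^2=o(d)$ and $D_t\ge\theta-o(1)$. Thus $\int\Psi e^{-(d'/d)W_t}d\sigma\le Ce^{-t}$, and (3) gives the claim. The tail bound follows from Markov's inequality with $q=1$ and $\Psi=1$. ∎

## C Proof of Lemma 3.3

Lemmas 3.1(a) and 3.2 involve one budget at a time, so they apply here. With $t=\varepsilon_b$, the tail bound gives $\mathbb EW_t\ge-C$. Therefore $e^{-2I_b/d}\ge D_t(1-2C/d)$, which is the upper bound.

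For the lower bound we may assume $b$ is large. Put $t=\varepsilon_b-3\ln\varepsilon_b$. Draw $2^{b-\lceil\log_2b\rceil}$ independent uniform codewords of norm $\sqrt{1-D_t}$. With probability $1-1/b$, send the first codeword $\mu$ with $W_t(v,\mu)\le0$, if one exists. In all other cases send a uniform index. Every index has probability at least $2^{-b}$, so (P) and (C) both hold.

Let $x$ be the cosine between $v$ and a codeword. On $\{x>0\}$, the variable $r=-\frac d2\ln(1-x^2)$ has density at least

$$
\frac{e^{-r}}{C\sqrt d\,x}\ge\frac{e^{-r}}{C\sqrt{2r}} .
$$

A codeword with $x>0$ and $r\ge t$ has nonpositive excess. So no suitable codeword exists with probability at most $\exp(-b^{3/2}/C)$.

A uniformly chosen codeword has excess of $L^2$ norm $O(b)$. By Cauchy–Schwarz, the expected excess of the scheme is $O(1)$. Lemma 3.1(b) gives $I_b\ge t-O(1)$. ∎

## D Proof of Lemma 3.5

Write $D_i,W_i,\mu_i$ for the values at $t_i$. Expanding $\|V-\mu_{i-1}\|^2$ around $\mu_i$ gives

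$$
D_{i-1}W_{i-1}-D_iW_i=\sqrt d\,\langle z_i,V-\mu_i\rangle+\tfrac12\big(\|z_i\|^2-\sigma_i^2\big).
$$

The left side has $L^1$ norm at most $2M$. Its conditional expectation given the transcript at $t_i$ is the last term. Hence

$$
\mathbb E\big|\|z_i\|^2-\sigma_i^2\big|\le4M,\qquad\mathbb E\big|\sqrt d\,\langle z_i,V-\mu_i\rangle\big|\le4M.
$$

The conditional expectations of $\sqrt d\,\langle z_i,V-\mu_i\rangle$ at times $t_j$, $j\ge i$, form a martingale. It starts at $0$ and has increments $\langle z_i,z_j\rangle$.

Burkholder's inequality [4] states that the square function $S(f)$ of a martingale satisfies $x\Pr[S(f)>x]\le3\sup_j\mathbb E|f_j|$. So the second event in the lemma has probability at most $12M/x$. By Markov's inequality, the first has probability at most $4M/x$. ∎

## E Proof of Lemma 3.6

(a) Take $G_0=0$ and add one more step. Write $G_i=\tilde G_i+(i/N)G_N$, where the bridge $\tilde G$ is independent of $G_N$ and is distributed as $(\sigma\sqrt N\,\mathsf b(i/N))_i$. Condition on $G_N$ and absorb the linear term into $f$.

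Fix $x$ and let $p(f)=\Pr[\Phi(\tilde G+f)\le x]$. Since $\Phi$ is convex, $p$ is log-concave by Prékopa's theorem [21], which says that marginals of log-concave functions are log-concave.

The $N$ cyclic increments of $\tilde G$ are exchangeable. So, modulo constant vectors, the law of $\tilde G$ is invariant under cyclic shifts. The function $\Phi$ is unchanged by cyclic shifts and by adding constants. Thus $p$ takes the same value at all $N$ cyclic shifts of $f$. Their average is a constant vector, so log-concavity gives $p(f)\le p(0)$.

(b) By Vervaat's theorem [22], a Brownian bridge shifted cyclically to start at its minimum, with that minimum subtracted, is a standard Brownian excursion. So $\Xi$ is distributed as the excursion area. Its Laplace transform is [6, 14, 17]

$$
\mathbb Ee^{-s\Xi}=\sqrt{2\pi}\,s\sum_{j\ge1}\exp\big(-2^{-1/3}a_js^{2/3}\big),
$$

where $-a_j$ are the zeros of $\mathrm{Ai}$ and $a_1=a$. For $s\ge1$ this is at most $Cs\exp(-2^{-1/3}as^{2/3})$. Markov's inequality with $s=c/x^3$ gives

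$$
\Pr[\Xi\le x]\le Cx^{-3}e^{-c/(2x^2)}\qquad(0<x\le1),
$$

and the claim follows. ∎

## F Proof of Theorem 3.7

Pass to the single-user scheme of Lemma 3.1(a). Since $L^2/d\to0$, uniformly over the budgets $t$ we have

$$
\mathbb EW_t\le(w(t/T)+o(1))L. \tag{4}
$$

Together with the tail bound in Lemma 3.2, this gives $\mathbb E|W_t|=O(L)$.

**Parameters.** Fix $\delta\in(0,1/2)$, and let $C_\delta$ be the expectation in Lemma 3.6(b). Choose $K\ge2\ln(2C_\delta)/\delta$. By bounded convergence, choose $N$ with

$$
\mathbb E\exp\Big(\min\Big\{\frac{(1-\delta)c}{2\Xi_N^2},\ \frac{2cK}{\delta^2}\Big\}\Big)\le2C_\delta. \tag{5}
$$

The numbers $\delta,K,N$ stay fixed as $T\to\infty$.

Let $\tau$ be the multiple of $\ln2$ nearest to $KL^2/N$. Put $t_i=i\tau$ for $i\le q=\lfloor T/\tau\rfloor=O(L)$, and write $D_i,W_i,\mu_i$ for the values at $t_i$.

For $r\le R=\lfloor q/N\rfloor$, *block* $r$ consists of the indices $(r-1)N+1,\dots,rN$. Its duration is $\ell=N\tau=(1+o(1))KL^2$. For $i$ in block $r$, set $\tilde W_i=(D_i/D_{rN})W_i$. Define

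$$
A_r=\Phi\big((\tilde W_i)_{i\in\text{block }r}\big),\qquad F(x)=\frac{(1-\delta)^2\theta c\,\ell}{(x+\delta L)^2}.
$$

On $[0,\infty)$ the function $F$ is convex, decreasing and at most $2cK/\delta^2$.

**Step 1: a test statistic.** With $z_i,\sigma_i$ as in Lemma 3.5, call an index $i\le p$ *$p$-good* if

$$
\big|\|z_i\|^2-\sigma_i^2\big|\le L^{5/4}\qquad\text{and}\qquad\sum_{i<j\le p}\langle z_i,z_j\rangle^2\le L^{5/2}.
$$

A block is $p$-good if all its indices are at most $p$ and are $p$-good. This is determined by the transcript at $t_p$. Let

$$
J_p=\sum_{r\ p\text{-good}}F(A_r)-\delta L .
$$

We claim that $\Psi=e^{J_p}$ satisfies the hypothesis of Lemma 3.2 at time $t_p$.

Fix the transcript and a $q$-dimensional subspace $H$ containing $\mu_1,\dots,\mu_p$. For $i\le p$ in block $r$, the variable $\tilde W_i$ is an affine function of $P_HV$ with linear part $-d\langle\mu_i,\cdot\rangle/D_{rN}$.

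Replace $P_HV$ by a sample from $N(\mu_p,(D_p/d')\mathrm{Id}_H)$. The increments $\tilde W_i-\tilde W_{i-1}$ inside the $p$-good blocks become jointly Gaussian. For $i$ in block $r$ and $j$ in block $r'$, their covariance is

$$
\frac d{d'}\cdot\frac{D_p\,\langle z_i,z_j\rangle}{D_{rN}D_{r'N}} .
$$

On the $p$-good indices, the Gram matrix of the $z_i$ differs from $\mathrm{diag}(\sigma_i^2)$ by at most $L^{5/4}\sqrt{3q}=o(\tau)$ in Frobenius norm. Also $\sigma_i^2\ge2\tau D_i\ge2\tau D_{rN}^2$, and every $D_j$ is at least $\theta-o(1)$. So for large $T$ the covariance matrix dominates $2(1-\delta)\theta\tau\,\mathrm{Id}$.

The increments can therefore be written as independent $N(0,2(1-\delta)\theta\tau)$ variables plus an independent Gaussian vector. Condition on that vector. Each $A_r$ depends only on the increments inside its block, so the $A_r$ of the $p$-good blocks are now independent. By Lemma 3.6(a), each dominates $\sqrt{2(1-\delta)\theta\ell}\;\Xi_N$.

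By (5), the Gaussian mean of $e^{J_p}$ is at most $(2C_\delta)^Re^{-\delta L}$. This is at most $1$, because $R\le2L/K$. The claim follows.

**Step 2: earlier confinement raises the barrier.** Let

$$
Y=\max_{p\le q}\big(J_p-(d'/d)W_p\big)_+ .
$$

Lemma 3.2 gives $\mathbb Ee^Y\le1+Cq$, so $\mathbb EY=O(\log L)$.

Let $S_r$ be the sum of $F(A_{r'})$ over the $q$-good blocks $r'<r$. Such blocks are $i$-good for every $i$ in block $r$. Hence, for those $i$,

$$
(d'/d)W_i\ge S_r-\delta L-Y.
$$

The variable $\tilde W_i$ equals $(d'/d)W_i$ times a deterministic factor in $[1,1+o(1)]$. Since $S_r\ge0$, we get $\tilde W_i\ge S_r-2\delta L-2Y$ throughout block $r$. The block mean is the block minimum plus $A_r$, so

$$
A_r+S_r\le\frac1N\sum_{i\in\text{block }r}\tilde W_i+2\delta L+2Y. \tag{6}
$$

**Step 3: averaging.** By Lemma 3.5, a given block fails to be $q$-good with probability $O(L^{-1/4})$. Since $F$ is bounded and convex, and there are $O(L)$ blocks,

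$$
\mathbb ES_r\ge\sum_{r'<r}F(\mathbb EA_{r'})-o(L).
$$

Put $u_r=\delta+\mathbb EA_r/L$. Take expectations in (6) and use (4). Uniformly in $r$,

$$
u_r+(1-\delta)^2\theta c\sum_{r'<r}\frac\ell T\,u_{r'}^{-2}\le w(r\ell/T)+3\delta+o(1).
$$

Let $u$ equal $u_r$ on $[(r-1)\ell/T,\,r\ell/T)$, and $u_R$ on the rest of $[0,1]$. These intervals have length $o(1)$, and $u\ge\delta$. So for large $T$,

$$
u(s)+(1-\delta)^2\theta c\int_0^su^{-2}\le w(s)+4\delta\qquad(0\le s\le1).
$$

In particular, $\theta c\int_0^1u^{-2}\le4(\max w+2)$. Removing the factor $(1-\delta)^2$ therefore costs only $O(\delta)$. As $\delta$ was arbitrary, $w$ is $\theta c$-feasible. ∎

## G Proof of Lemma 3.8

Take $u$ from Definition 3.4 and let $k(s)=c\int_0^su^{-2}$. Choose a partition $0=s_0<\dots<s_m=1$, independent of $T$, such that $u$ equals a constant $u_r$ inside piece $r$ and $k$ grows by at most $\delta$ on each piece. Write $k_r=k(s_r)$. Then

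$$
u_r+k_r\le w(s)+2\delta\qquad\text{for }s\in[s_{r-1},s_r]. \tag{7}
$$

**The diffusion.** Let $\mathcal H_\gamma=-\partial_x^2+\gamma x$ on $(0,\infty)$, with a Dirichlet condition at $0$. Its lowest eigenvalue is $\lambda=a\gamma^{2/3}$, with $L^2$-normalized eigenfunction $\psi(x)\propto\mathrm{Ai}(\gamma^{1/3}x-a)$.

The Ferrari–Spohn diffusion $\xi$ has generator $\partial_x^2+2(\psi'/\psi)\partial_x$. It stays positive and has stationary density $\psi^2$, whose mean is $\partial\lambda/\partial\gamma=2\lambda/(3\gamma)$. Given $\xi_0$, its density on $[0,\ell]$ relative to driftless Brownian motion of variance $2$ is

$$
\mathbf 1\{\xi>0\text{ on }[0,\ell]\}\,\frac{\psi(\xi_\ell)}{\psi(\xi_0)}\exp\Big(\lambda\ell-\gamma\int_0^\ell\xi\Big). \tag{8}
$$

In stationarity, (8) and the Feynman–Kac formula give, for $\eta>0$,

$$
\mathbb Ee^{-\eta\gamma\int_0^\ell\xi}=e^{\lambda\ell}\big\langle\psi,e^{-\ell\mathcal H_{(1+\eta)\gamma}}\psi\big\rangle\le e^{-\lambda\ell((1+\eta)^{2/3}-1)}.
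$$

Since $(1+\eta)^{2/3}\ge1+2\eta/3-\eta^2/9$, Markov's inequality yields

$$
\Pr\Big[\lambda\ell-\gamma\int_0^\ell\xi\ge\Big(\frac13+\eta\Big)\lambda\ell\Big]\le e^{-8\eta^2\lambda\ell/9}. \tag{9}
$$

On piece $r$ we use $\gamma=(2a/(3u_rL))^3$. The stationary mean is then $u_rL$, and $\lambda/3=c/(u_rL)^2$.

**The law $P$.** Start at $X_0=0$. On $[s_{r-1}T,s_rT]$, draw a fresh stationary copy of $\xi$. Spend the first $L^{3/2}$ time units on a Brownian bridge of variance $2$, from the current position to $k_rL+\xi_0$. Then follow $k_rL+\xi$ until the piece ends.

During a bridge the mean is interpolated linearly. So (7) and the continuity of $w$ give $\mathbb E_PX_t\le(w(t/T)+3\delta)L$ for large $T$. Also $\mathbb E_PX_t^2=O(L^2)$. By Cauchy–Schwarz, property 3 holds for any $\mathcal G$ whose complement has negligible probability.

**The event $\mathcal G$.** Let $M_t$ be the density process of $P$ relative to driftless Brownian motion of variance $2$. Let $\mathcal G$ be the intersection of the following four events. Each fails with negligible probability.

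*(i) All bridge endpoints are at most $L^{9/8}$, and each bridge stays within $\delta L$ of its chord.* This follows from the $\exp(-\frac23x^{3/2})$ decay of $\mathrm{Ai}$ and the Gaussian tail of a bridge maximum. On this event, $X_t\ge(k_{r-1}-\delta)L\ge(k_r-2\delta)L$ throughout piece $r$.

*(ii) $\sup_tX_t\le T^{3/5}$.* The drift of $\xi$ is negative above a level $x_1=O(L)$. So $\xi$ never exceeds $\max(\xi_0,x_1)$ by more than twice the maximum modulus of its driving Brownian motion. The bridges are controlled by (i).

*(iii) $\ln M_{s_rT}\le(k_r+\delta)L$ for every $r$.* A bridge from $x$ to $y$ contributes the factor $\psi(\xi_0)^2/g(y-x)$, where $g$ is the $N(0,2L^{3/2})$ density. The diffusion contributes (8). For large $T$ we have $\psi\le1$, and on (i) we have $-\ln g(y-x)=O(L^{3/4})$. Apply (9), in which $\lambda\ell=\Theta(L)$. Outside a negligible event, piece $r$ adds at most $(1+3\eta)(k_r-k_{r-1})L+o(L)$ to $\ln M$. Choose a small fixed $\eta$ and sum over the pieces.

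*(iv) $M_t\le e^{\delta L}M_{s_rT}$ for every budget $t=\varepsilon_j$ in piece $r$ and every $r$.* This follows from $\mathbb E_P[M_t/M_{s_rT}]\le1$, Markov's inequality and a union bound.

Events (i) and (ii) give property 1. By Girsanov's theorem, $\Lambda_t=M_te^{t-X_t}$. For a budget $t$ in piece $r$, events (i), (iii) and (iv) give

$$
\ln\Lambda_t\le(k_r+2\delta)L+t-(k_r-2\delta)L=t+4\delta L .
$$

This is property 2. ∎

## H Proof of Theorem 3.9

**Constraints.** Each message is one bit, so (C) holds. The first $b_1$ bits are constant. For $b>b_1$, the fallback gives every possible prefix probability at least $2^{-(b-b_1)}/B\ge2^{-b}$, whatever the input and codebook. So (P) holds. (If a path hits $v$, so that its score is undefined, we give it weight zero.)

The codebook is rotationally symmetric and the weights depend only on distances to $v$. Hence the reconstruction is equivariant.

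**The fallback is rare.** Fix $v$ and order the edges by depth. Given the Brownian motions on all earlier edges, the score increment along an edge is a Brownian motion with variance $2$ and drift $2$. The score increments on different edges are therefore independent. In particular, $\mathbb E\Omega=P(\mathcal G)$.

Leaves that share no edge have independent weights. For $j\ge1$, at most a fraction $2^{-b_0-j}$ of ordered pairs of leaves share exactly $j$ edges. For such a pair, the expected product of the two values of $\Lambda_T\mathbf 1_{\mathcal G}$ is

$$
\mathbb E_{P_0}\Big[\mathbb E_{P_0}\big[\Lambda_T\mathbf 1_{\mathcal G}\mid (X_s)_{s\le\varepsilon_j}\big]^2\Big]\le\mathbb E_{P_0}\Big[\Lambda_{\varepsilon_j}^2\mathbf 1\{\Lambda_{\varepsilon_j}\le2^je^{4\delta L}\}\Big]\le2^je^{4\delta L}.
$$

Thus $\operatorname{Var}\Omega\le Be^{-2\delta L}$, and $\|\Omega-1\|_{L^2}$ is negligible. Given the codebook, the fallback probability is at most $1/B+(1-\Omega)_+$, which has $L^2$ norm $O(1/B)$.

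For a uniformly random leaf, $\nu_t\sim N(0,(1-D_t)\mathrm{Id}/d)$, and $1-D_t\le2T/d$. Its excess therefore has $L^2$ norm $O(T)$. By Cauchy–Schwarz, the fallback contributes $O(1)$ to the expected excess.

**The selected path.** A selected leaf has its score in $\mathcal G$. As long as $d\,|R_s-1|\le2T^{3/5}$, the integral in (2) is

$$
O(T^{11/5}/d^2+T/d)=O(T^{1/5}).
$$

By property 1 and continuity, that bound on $R_s$ holds up to time $T$. Hence, for large $T$,

$$
W_t(v,\nu_t)=d\,(R_t-1)+\tfrac d2(R_t-1)^2=X_t+O(T^{1/5})\le X_t+\delta L .
$$

The right side is nonnegative on $\mathcal G$, and leaf $y$ is selected with probability at most $\omega_y$. So the selected paths contribute at most

$$
\mathbb E_P[(X_t+\delta L)\mathbf 1_{\mathcal G}]\le(w(t/T)+5\delta)L
$$

to the expected excess.

**The lag.** After $b>b_0+b_1$ bits, the server knows $\nu_t$ for $t=\varepsilon_{b-b_0-b_1}\ge\varepsilon_b-7\delta L$. Lemma 3.1(b) gives

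$$
\varepsilon_b-I_b\le(w(b/B)+12\delta+o(1))L .
$$

For smaller $b$, the lag is at most $\varepsilon_b\le7\delta L$. Letting $\delta\to0$ slowly completes the proof. ∎

## I Proof of Corollary 3.10

In Definition 3.4 we may also use positive continuous functions $u$, by uniform approximation. Write $k(s)=c'\int_0^su^{-2}$.

(a) Suppose the constant $w_0$ is $c'$-feasible. Then $0<u\le w_0+\delta-k$, so $k'\ge c'/(w_0+\delta-k)^2$ almost everywhere. The positive function $(w_0+\delta-k)^3$ therefore decreases at rate at least $3c'$ on $[0,1]$. Letting $\delta\to0$ gives $w_0^3\ge3c'$.

Conversely, if $w_0^3>3c'$, then $u(s)=(w_0^3-3c's)^{1/3}$ satisfies $u+k=w_0$. Since $(3c)^{1/3}=\kappa$, Theorems 3.7 and 3.9 give the two bounds.

(b) Here $c'=c$ and $w(s)=\kappa's^{1/3}$. For $s_0>0$, the choice $u(s)=(6c(s+s_0))^{1/3}$ gives

$$
u+k\le\tfrac32\big(6c(s+s_0)\big)^{1/3}=3^{1/3}a\,(s+s_0)^{1/3}.
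$$

Letting $s_0\to0$ shows feasibility for $\kappa'\ge3^{1/3}a$.

Now suppose $w$ is feasible and $\kappa'<\kappa''<3^{1/3}a$. Given $\delta$, put $s_0=(\delta/(\kappa''-\kappa'))^3$. For $s\ge s_0$ we have $u+k\le\kappa''s^{1/3}$. So $y(s)=k(s)/s^{1/3}$ lies in $[0,\kappa'')$, and almost everywhere on $[s_0,1]$,

$$
s\,y'\ge\frac c{(\kappa''-y)^2}-\frac y3\ge\frac{c-4\kappa''^3/81}{\kappa''^2}=:\zeta>0 .
$$

Here we used $y(\kappa''-y)^2\le4\kappa''^3/27$. Integrating gives $\kappa''>y(1)\ge\zeta\ln(1/s_0)$, which fails for small $\delta$. ∎
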